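\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{{\widehat{\mathcal{T}}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hs}{\widetilde{H}^{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{Step #1.}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[Sparse fractional optimal control on rough domains]{Adaptive finite element approximation of sparse fractional optimal control on rough domains with a Hardy inequality: optimal rates and information bounds}
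\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an adaptive finite element method for sparse optimal control of the integral fractional Laplacian $(-\Delta)^{\alpha/2}$, $0<\alpha<2$, on a bounded open set $\Omega\subset\R^d$, $d\ge2$, whose boundary may be curved or fractal. The method bisects a triangulation of a surrounding cube. It sees $\Omega$ only through values of the signed distance that are accurate to a factor of two. If $\Omega$ supports a fractional Hardy inequality, the weighted residual estimator is reliable and, for a small bulk parameter, decays at its best possible rate, however coarse the initial mesh is. If moreover $\Omega$ satisfies an interior corkscrew condition and the data are Lipschitz, we identify this rate. For $0<t<\min\{1+\frac\alpha2,2-\frac\alpha2\}/d$, four quantities are $O(N^{-t})$ as soon as one of them is: the estimator on $N$ elements, the true energy error, the weighted norm of state and adjoint state outside $N$ Whitney cubes, and the smallest error that any deterministic algorithm can guarantee from $N$ such distance values. In this range the method is therefore rate optimal, domain by domain, among all deterministic algorithms with the same access to the geometry. For Lipschitz data on any bounded Lipschitz domain its error is $O(N^{-1/(2(d-1))})$, with no logarithm, and this bound is sharp in general.
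\end{abstract}

\subjclass[2020]{49M25, 65N12, 65N30, 65N50, 35R11}
\keywords{adaptive finite element; sparse control; fractional Laplacian; unfitted mesh; Hardy inequality; information-based complexity}
\maketitle

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a nonempty bounded open set whose boundary need not be meshable, and let $0<\alpha<2$. We ask how fast an adaptive finite element method (AFEM) can solve
\begin{equation}\label{object}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^{\frac\alpha2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^d\setminus\Omega .
\end{equation}
Here $\beta,\gamma>0$ and $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with real numbers $u_a<0<u_b$. The $L^1$ term switches the control off wherever the adjoint state is small.

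Sparse elliptic control was analyzed in \cite{Sta,WW}, and an adaptive method for the spectral fractional Laplacian was given in \cite{Ot}. A general a posteriori theory for control problems is developed in \cite{KRS}, and optimal rates from a fine initial mesh are proved in \cite{GY}. For the integral fractional Laplacian on a polytope, Faustmann, Melenk and Praetorius \cite{FMP} introduced a weighted residual estimator and showed that AFEM reduces it at the best possible rate; see \cite{FHMP} for inexact solvers. Wang, Wang and Zhou \cite{WWZ} carried this result over to \eqref{object}--\eqref{state}, assuming a fine initial mesh. On a disk and on a square they observed the rate $N^{-1/2}$ in the number $N$ of unknowns.

That work leaves three things open. Its analysis needs a triangulation of $\Omega$, so it covers neither the disk nor a general Lipschitz domain. Its notion of optimality concerns the estimator, for which only a weak form of efficiency is available, and it does not say what the rate is. Finally, the method is compared only with other bisection meshes.

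The explicit rates that we know for shape regular meshes contain logarithms. They hold on a priori graded meshes \cite{AB}, or on meshes built from the exact solution, for polytopes on which that solution is $C^{\alpha/2}$ up to the boundary \cite{BN1}. For second order equations, adaptivity without an exactly fitted mesh is studied in \cite{DR,BBSV}. Convergence of Galerkin approximations on fractal geometries is proved in \cite{CHMB,RS}.

We keep the elements, the estimator and the marking of \cite{WWZ}, but we refine a triangulation of a cube that contains $\Omega$. Discrete functions are set to zero on every element that is not safely inside $\Omega$. This is decided from one value of the signed distance per element, which may be wrong by a factor of two. The results are as follows.

\smallskip
$\bullet$ The estimator is reliable if $\Omega$ supports a fractional Hardy inequality. If the safety margin is wide enough, this condition is also necessary (Theorems \ref{Reliability} and \ref{Necessity}).

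$\bullet$ On every such set the method converges linearly for $L^2$ data. For a small bulk parameter it is rate optimal with respect to the estimator. The initial mesh need not be fine, and the initial space may be $\{0\}$ (Theorem \ref{Convergence}).

$\bullet$ The main result is Theorem \ref{Main}. Assume in addition an interior corkscrew condition, Lipschitz data and a small bulk parameter, and let $0<t<\min\{1+\frac\alpha2,2-\frac\alpha2\}/d$. Then the estimator has rate $t$ if and only if the true energy error has. This happens exactly when state and adjoint state satisfy an explicit decay condition over the Whitney cubes of $\Omega$. It also happens exactly when \emph{some} deterministic algorithm can guarantee the error $O(N^{-t})$ from $N$ approximate distance values. That algorithm need not use finite elements and may do unlimited work.

$\bullet$ For Lipschitz data and a small bulk parameter, the error is $O(N^{-1/(2(d-1))})$ on every bounded Lipschitz domain. Under a sign condition on the source this order is attained if part of the boundary is $C^2$ (Theorem \ref{Lip}). Under the same sign condition, on the Koch snowflake with $\alpha=\frac12$, no algorithm of the above kind reaches $N^{-1/2}$ (Example \ref{Koch}).
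\smallskip

To our knowledge these statements are new for the state equation alone as well. The convergence proof follows \cite{Ste07,CFPP} and uses the inverse estimate of \cite{FMP}. As in \cite{FFP}, compactness replaces the fine initial mesh. Hardy's inequality was used to control inner approximations of a domain in \cite{Dav}. Counting cubes near the boundary to obtain nonlinear approximation rates goes back to \cite{DD}, the thresholding argument to \cite{BDDP}, and the radius of information to \cite{TWW}.

Throughout, integrals and discrete solutions are exact. We count elements and distance values, not arithmetic operations, and our constants depend on $\gamma$. The restriction on the bulk parameter was recently removed for the Poisson problem \cite{DS}; we keep it.

Section 2 fixes the function spaces and the geometric assumptions. Section 3 treats stability and interior regularity of the optimality system. Section 4 introduces the discretization and proves upper and lower error bounds. The adaptive algorithm and the main theorem are in section 5, and section 6 derives explicit rates.

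\section{Preliminaries}

Put $s=\alpha/2$ and $A=(-\Delta)^s$. With the usual constant $C_{d,\alpha}>0$,
\[
Av(x)=C_{d,\alpha}\,\mathrm{p.v.}\!\int_{\R^d}\frac{v(x)-v(z)}{|x-z|^{d+\alpha}}dz,\quad
a(v,w)=\frac{C_{d,\alpha}}2\iint\frac{(v(x)-v(z))(w(x)-w(z))}{|x-z|^{d+\alpha}}dxdz .
\]
We write $\|v\|_a^2=a(v,v)$, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$. The same symbols are used for pairs of functions. The space $\Hs(\Omega)$ is the closure of $C_c^\infty(\Omega)$ in $H^s(\R^d)$; for Lipschitz domains it is the space used in \cite{WWZ}. We fix an open cube $D\supset\overline\Omega$ and assume that $f,y_d\in L^2(D)$. On $\Hs(D)$, $\|\cdot\|_a$ is an equivalent norm, and the embedding into $L^2(D)$ is compact.

Let $\delta(x)=\dist(x,\R^d\setminus\Omega)$. We use the Hardy inequality
\begin{equation}\label{H}\tag{H}
\|\delta^{-s}v\|_{L^2(\Omega)}\le C_H\|v\|_a\qquad\forall v\in\Hs(\Omega),
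\end{equation}
and the interior corkscrew condition, with $0<c_0\le1$:
\begin{equation}\label{C}\tag{C}
\text{for all }x\in\Omega,\ 0<r\le\diam D\ \text{ there is }z\in B(x,r)\text{ with }\delta(z)\ge c_0r .
\end{equation}
Every $v\in\Hs(\Omega)$ vanishes a.e.\ outside $\Omega$, so
\begin{equation}\label{killing}
\|v\|_a^2\ge C_{d,\alpha}\int_\Omega v(x)^2\int_{\R^d\setminus\Omega}\frac{dz}{|x-z|^{d+\alpha}}\,dx .
\end{equation}
Hence \eqref{H} holds if $|B(z,r)\setminus\Omega|\ge cr^d$ for all $z\in\partial\Omega$ and $r\le\diam D$. In particular, bounded Lipschitz domains and the Koch snowflake satisfy both \eqref{H} and \eqref{C}.

Let $\W$ be a Whitney decomposition of $\Omega$ \cite[Ch.~VI]{Stein}. It consists of closed dyadic cubes $Q$ with disjoint interiors and union $\Omega$. Their centers are $x_Q$, and their diameters $h_Q$ satisfy $h_Q\le\delta\le5h_Q$ on $Q$. Comparing volumes gives an integer $C_W=C_W(d)$ such that
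\begin{equation}\label{few}
\text{a set }S\subset\Omega\text{ with }\diam S\le2\inf_S\delta\text{ meets at most }C_W\text{ cubes of }\W .
\end{equation}

The constants hidden in $\lesssim$ and $\simeq$ depend on $d,\alpha,\gamma,D,C_H$ and on the initial mesh $\T_0$ and margin $\Lambda$ of section 4. Where they occur in a statement, the constants may also depend on $c_0$, the exponents $t,\nu$, the bulk parameter $\theta$, and the Lipschitz norms of $f$ and $y_d$.

\section{Optimal control problem}

Let $X$ be a closed subspace of $\Hs(\Omega)$, and minimize \eqref{object} subject to $y\in X$ and $a(y,w)=(f+u,w)$ for all $w\in X$. This strictly convex problem has a unique solution. Its optimality conditions \cite{Sta,WWZ}, whose derivation does not involve the boundary, express the control and the subgradient of the $L^1$ norm through the adjoint state $p$:
\[
u=\Phi(p),\qquad \lambda=\Pi_{[-1,1]}(-p/\beta),\qquad
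\Phi(\xi):=\Pi_{[u_a,u_b]}\Big(-\frac{\operatorname{sign}\xi}{\gamma}\,(|\xi|-\beta)_+\Big).
\]
Here $\Pi$ is the projection onto an interval. The function $\Phi$ is bounded, nonincreasing and $\gamma^{-1}$-Lipschitz, and $\Phi(0)=0$. For $\bv=(v_1,v_2)$ define
\[
\bF(\bv)=\big(f+\Phi(v_2),\ v_1-y_d\big),\qquad
\langle\mathcal R(\bv),\bw\rangle=(\bF(\bv),\bw)-a(\bv,\bw).
\]
The pair $\by_X=(y_X,p_X)\in X^2$ of optimal state and adjoint state satisfies
\begin{equation}\label{system}
\langle\mathcal R(\by_X),\bw\rangle=0\qquad\forall\bw\in X^2 .
\end{equation}
For $X=\Hs(\Omega)$ we write $\by=(y,p)$, or $\by_\Omega$ when the domain varies. The following lemma is of a known type \cite{KRS,GKVW}.

\begin{lemma}[Stability]\label{stab}
For all $\bv\in X^2$,
\[
\|\by_X-\bv\|_a\le C\sup\{\langle\mathcal R(\bv),\bw\rangle:\ \bw\in X^2,\ \|\bw\|_a\le1\},
\]
where $C$ depends only on $d,\alpha,\gamma,D$. In particular $\|\by_X\|_a\lesssim\|f\|+\|y_d\|$.
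\end{lemma}

\begin{proof}
Let $S$ be the supremum, $\be=\by_X-\bv$ and $\xi=\Phi(p_X)-\Phi(v_2)$. By \eqref{system},
\[
\langle\mathcal R(\bv),\bw\rangle=a(\be,\bw)-(\xi,w_1)-(e_1,w_2).
\]
Take $\bw=(e_2,-e_1)$. Since $-\xi e_2\ge\gamma\xi^2$, we get $\gamma\|\xi\|^2+\|e_1\|^2\le S\|\be\|_a$. Taking $\bw=\be$ now gives $\|\be\|_a\lesssim S+(S\|\be\|_a)^{1/2}$, and hence $\|\be\|_a\lesssim S$. The last claim is the case $\bv=0$.
\end{proof}

Interior regularity will be measured by
\[
M(x,r)=r^{1+\alpha}\Big(1+\int_{\R^d}\frac{|\by(z)|\,dz}{(r+|x-z|)^{d+1+\alpha}}\Big).
\]
The kernel decays one order faster than that of $A$. This gain is what makes the nonlocal tails summable in section 5.3. Note that $M(x,r)\simeq M(x',r')$ if $r\simeq r'$ and $|x-x'|\lesssim r$. We write $[\,\cdot\,]_{\vartheta,S}$ for the H\"older seminorm of order $\vartheta$ on $S$.

\begin{lemma}[Interior regularity]\label{interior}
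Let $f,y_d$ be Lipschitz on $\overline D$ and $\max\{1,\alpha\}<\nu<\min\{2,1+\alpha\}$. For $x_0\in\Omega$, $r=\delta(x_0)$ and $B=B(x_0,r/2)$,
\[
\|\by\|_{L^\infty(B)}+r\|\nabla\by\|_{L^\infty(B)}+r^\nu[\nabla\by]_{\nu-1,B}\lesssim M(x_0,r).
\]
\end{lemma}

\begin{proof}
Write $M=M(x_0,r)$.

\step1 Let $E(z)=c|z|^{\alpha-d}$ be the fundamental solution of $A$, and let $\zeta\in C_c^\infty(B(0,1))$ be radial and equal to $1$ near $0$. Put $E_\varrho=\zeta(\cdot/\varrho)E$ and $k_\varrho=A(E-E_\varrho)$. The function $k_\varrho=\varrho^{-d}k_1(\cdot/\varrho)$ is smooth. For $|z|>1$ we have $k_1(z)=C_{d,\alpha}\int E_1(z')|z-z'|^{-d-\alpha}dz'$. Therefore
\[
\|E_\varrho\|_{L^1}\lesssim\varrho^\alpha,\qquad |\nabla^jk_\varrho(z)|\lesssim\varrho^\alpha(\varrho+|z|)^{-d-\alpha-j}\quad(j=0,1,2).
\]
If $\psi\in C_c^\infty(\{\delta>\varrho\})$, then $E_\varrho*\psi\in C_c^\infty(\Omega)$ and $A(E_\varrho*\psi)=\psi-k_\varrho*\psi$. Testing \eqref{system} with these functions yields
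\begin{equation}\label{rep}
\by=E_\varrho*\bF(\by)+k_\varrho*\by\qquad\text{in }\{\delta>\varrho\}.
\end{equation}
Since $f+\Phi(p)$ is bounded, $y$ is continuous in $\Omega$, and then so is $p$.

\step2 Let $B_j$ be the ball about $x_0$ of radius $(\frac78-2^{-j-2})r$, $j\ge0$. For $0<|\xi|<r/16$ put $Z_j=\sup_{B_j}|\by(\cdot+\xi)-\by|/|\xi|$. For fixed $\xi$ this sequence is bounded. Formula \eqref{rep} with $\varrho=2^{-j-3}r$ gives
\[
Z_j\le C\varrho^\alpha(1+Z_{j+1})+C2^{j(d+1)}M/r\le C'2^{-j\alpha}Z_{j+1}+C'2^{j(d+1)}M/r .
\]
Iterating this inequality, we find
\[
Z_0\le\frac Mr\sum_{j\ge0}(C')^{j+1}\,2^{-\alpha j(j-1)/2}\,2^{j(d+1)}\lesssim\frac Mr .
\]
Thus $r|\nabla\by|\lesssim M$ on $B_0$. The mean of $|\by|$ over $B$ is also $\lesssim M$, so $|\by|\lesssim M$ on $B$.

\step3 On $B_0$ we now have $|\nabla\bF(\by)|\lesssim1+M/r\lesssim r^{-1-\alpha}M$. Differentiate \eqref{rep} on $B$ with $\varrho=r/8$. Because $\nu-1<\min\{1,\alpha\}$,
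\[
\|E_\varrho(\cdot+\xi)-E_\varrho\|_{L^1}\lesssim\varrho^\alpha(|\xi|/\varrho)^{\nu-1}.
\]
Together with the bound for $\nabla^2k_\varrho$, this gives $[\nabla\by]_{\nu-1,B}\lesssim r^{-\nu}M$.
\end{proof}

As $\nu>\alpha$, the equation $A\by=\bF(\by)$ holds pointwise in $\Omega$ for Lipschitz data.

\section{Finite element approximation method and a posteriori error estimate}

Let $\T_0$ be a conforming triangulation of $\overline D$ into closed simplices that satisfies the matching condition of \cite{Ste08}, for example the Kuhn triangulation. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection, and $\mathcal K$ the set of all simplices obtained by repeated bisection from $\T_0$. For $K\in\mathcal K$ let $x_K$ be the barycenter and $h_K=|K|^{1/d}$. We use the following facts \cite{Ste08,CKNS}.
\begin{itemize}
\item[(B1)] The meshes are uniformly shape regular, and $\diam K\simeq h_K\simeq2^{-j/d}$ in generation $j$.
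\item[(B2)] Any $\T,\T'\in\mathbb T$ have a common refinement with at most $\#\T+\#\T'-\#\T_0$ elements.
\item[(B3)] If $\T$ arises from $\T_0$ by successive marking and conforming refinement, then $\#\T-\#\T_0$ is at most a constant times the total number of marked elements.
\item[(B4)] An element $K'$ created by the conforming refinement of a marked element $K$ satisfies $h_K+\dist(K,K')\lesssim h_{K'}$.
\end{itemize}
The patch of $K\in\T$ is the union of the elements that touch $K$. By shape regularity there is $c_1\in(0,1]$ such that $B(x,c_1h_K)\cap D$ lies in this patch for all $x\in K$. The mesh size function $h|_K=h_K$ therefore satisfies
\begin{equation}\label{hlip}
h(z)\lesssim h(x)+|x-z|\qquad\text{for a.e. }x,z\in D.
\end{equation}

Let $\sd_\Omega=\delta-\dist(\cdot,\Omega)$ be the signed distance. A \emph{gauge} of $\Omega$ is any function $g$ such that $g(x)$ lies between $\frac12\sd_\Omega(x)$ and $\sd_\Omega(x)$ for every $x$. Fix a gauge and a margin $\Lambda\ge2$. We call $K\in\mathcal K$ \emph{inner} if $g(x_{K'})\ge\Lambda\diam K'$ for $K'=K$ or for an ancestor $K'$ of $K$. We call it \emph{outer} if the same holds with $-g$ in place of $g$. Both properties pass to descendants, and
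\begin{equation}\label{labels}
\begin{aligned}
K\text{ inner}&\ \Rightarrow\ \delta\ge\diam K\text{ on }K,&\qquad K\text{ not inner}&\ \Rightarrow\ \delta\lesssim h_K\text{ on }K,\\
K\text{ outer}&\ \Rightarrow\ K\cap\Omega=\emptyset,& K\text{ not outer}&\ \Rightarrow\ \dist(x_K,\Omega)\lesssim h_K .
\end{aligned}
\end{equation}
Let $\mathbb S_\T$ be the continuous piecewise linear functions on $\T$ that vanish on $\partial D$, extended by zero. Our finite element space is
\[
\V_\T=\{v\in\mathbb S_\T:\ v=0\text{ on every }K\in\T\text{ that is not inner}\}\subset\Hs(\Omega).
\]
These spaces are nested under refinement. A node is \emph{free} if all elements containing it are inner. The hat functions $\phi_z$ of the free nodes span $\V_\T$.

The discrete solution $\by_\T=(y_\T,p_\T)$ is given by \eqref{system} with $X=\V_\T$. The control is not discretized \cite{Hin}, so $u_\T=\Phi(p_\T)$ and $\lambda_\T=\Pi_{[-1,1]}(-p_\T/\beta)$.

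With $\mu=\min\{s,\frac12\}$ and $\omega(x)=\dist(x,\partial K)$ for $x\in K$, the weight of \cite{FMP,WWZ} is $\widetilde h^s=h^\mu\omega^{s-\mu}$. We write $\widetilde h^{-s}$ for its reciprocal. Since $2(s-\mu)<1$, we have $\|\widetilde h^{-s}\|_{L^2(K)}\simeq h_K^{d/2-s}$. For $\bv\in\V_\T^2$ and $\mathcal U\subset\T$ define
\[
\E_\T(\bv,\mathcal U)^2=\sum_{K\in\mathcal U,\ K\text{ not outer}}\big\|\widetilde h^s(\bF(\bv)-A\bv)\big\|_{L^2(K)}^2 .
\]
We abbreviate $\E_\T(\bv)=\E_\T(\bv,\T)$ and $\E_\T=\E_\T(\by_\T)$. All integrals extend over whole simplices. Thus $\by_\T$ and $\E_\T$ depend on $\Omega$ only through the values of $g$ at the barycenters of the elements of $\T$ and their ancestors. There are at most $2\#\T$ such points.

We quote two estimates, applied on the cube $D$. For each interior node $z$ choose an element $K_z\ni z$. Let $J_\T w\in\mathbb S_\T$ be the Scott--Zhang interpolant, whose value at $z$ is that of the $L^2(K_z)$ projection of $w$ onto affine functions.

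\begin{lemma}[{\cite[(1.1) and Lemma 3.2]{FMP}}]\label{fmp}
For all $\T\in\mathbb T$, $v\in\mathbb S_\T$ and $w\in\Hs(D)$,
\[
\|\widetilde h^sAv\|_{L^2(D)}\lesssim\|v\|_a,\qquad \|\widetilde h^{-s}(w-J_\T w)\|_{L^2(D)}\lesssim\|w\|_a .
\]
\end{lemma}

For such $v$ and $w$ one has $a(v,w)=\int_Dw\,Av$. Indeed, $Av$ is a Riesz potential of the finite measure $-\Delta v$, so it is locally integrable. The identity follows for $w\in C_c^\infty(D)$, and Lemma \ref{fmp} extends it by density.

\subsection{Reliability of the error estimator}

For a refinement $\hT$ of $\T$, let $\mathcal P(\T,\hT)$ be the set of elements of $\T$ that touch an element of $\T\setminus\hT$. It contains $\T\setminus\hT$, and $\#\mathcal P(\T,\hT)\lesssim\#\hT-\#\T$.

\begin{lemma}\label{interp}
Assume \eqref{H} and put $I_\T w=\sum_{z\text{ free}}(J_\T w)(z)\phi_z\in\V_\T$. Then
\[
\|\widetilde h^{-s}(w-I_\T w)\|_{L^2(D)}\lesssim\|w\|_a\qquad\forall w\in\Hs(\Omega).
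\]
If $w\in\V_\hT$, then $I_\T w=w$ on every $K\in\T\setminus\mathcal P(\T,\hT)$.
\end{lemma}

\begin{proof}
We have $|(J_\T w)(z)|\lesssim h_{K_z}^{-d/2}\|w\|_{L^2(K_z)}$. If $z$ is not free, then $\delta\lesssim h_{K_z}$ on $K_z$ by \eqref{labels}. Summing over the interior nodes that are not free,
\[
\|\widetilde h^{-s}(J_\T-I_\T)w\|^2\lesssim\sum_zh_{K_z}^{-2s}\|w\|_{L^2(K_z)}^2\lesssim\|\delta^{-s}w\|_{L^2(\Omega)}^2 .
\]
The estimate follows from \eqref{H} and Lemma \ref{fmp}.

Let $w\in\V_\hT$ and let $z$ be a vertex of some $K\notin\mathcal P(\T,\hT)$. All elements containing $z$ are unrefined. Hence $(J_\T w)(z)=w(z)$, and $w(z)=0$ if $z$ is not free.
\end{proof}

\begin{theorem}[Reliability]\label{Reliability}
Assume \eqref{H}. For every $\T\in\mathbb T$ and every refinement $\hT$ of $\T$,
\begin{align}
\|\by-\by_\T\|_a+\|u-u_\T\|+\beta\|\lambda-\lambda_\T\|&\lesssim\E_\T,\label{rel}\\
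\|\by_\hT-\by_\T\|_a&\lesssim\E_\T(\by_\T,\mathcal P(\T,\hT)).\label{drel}
\end{align}
\end{theorem}

\begin{proof}
For $\bw\in\Hs(\Omega)^2$, equation \eqref{system} gives
\[
\langle\mathcal R(\by_\T),\bw\rangle=\int_D(\bF(\by_\T)-A\by_\T)\cdot(\bw-I_\T\bw).
\]
The integrand vanishes on outer elements. If $\bw\in\V_\hT^2$, it also vanishes outside $\mathcal P(\T,\hT)$. Apply Lemma \ref{interp}, and then Lemma \ref{stab} with $X=\Hs(\Omega)$ or $X=\V_\hT$. The bounds for $u$ and $\lambda$ follow from the projection formulas.
\end{proof}

\begin{theorem}[Necessity of the Hardy inequality]\label{Necessity}
There is $\Lambda_0=\Lambda_0(\T_0)$ with the following property. Let $\Lambda>\Lambda_0$ and $y_d=0$, and suppose that $\|\by-\by_\T\|_a\le C\E_\T$ with one constant $C$ for all $\T\in\mathbb T$ and $f\in L^2(D)$. Then $\Omega$ satisfies \eqref{H}.
\end{theorem}

\begin{proof}
Let $v\in C_c^\infty(\Omega)$ and choose $\varepsilon>0$ with $\delta\ge\varepsilon$ on its support. Starting from $\T_0$, mark and refine elements with $\diam K>\max\{\varepsilon,\min_K\delta\}$ until none is left. By (B4), each element $K$ of the resulting mesh $\T$ satisfies $\min_K\delta\le(\Lambda_0-1)\diam K$ for a suitable $\Lambda_0(\T_0)$. Its ancestors then satisfy this too. So no element is inner, and $\by_\T=0$.

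Take $f=\delta^{-\alpha}v$. On its support $h\lesssim\delta$, so $\E_\T\lesssim\|\delta^{-s}v\|$. The state equation gives
\[
\|\delta^{-s}v\|^2=(f,v)=a(y,v)-(\Phi(p),v)\lesssim\|\by\|_a\|v\|_a\lesssim C\|\delta^{-s}v\|\,\|v\|_a .
\]
This is \eqref{H} for smooth $v$, and the general case follows by density.
\end{proof}

\subsection{Lower bounds for the error}

Assume \eqref{H} and define
\begin{equation}\label{sigma}
\kappa_Q=\|\delta^{-s}\by\|_{L^2(Q)},\qquad
\sigma_N=\min_{\mathcal U\subset\W,\ \#\mathcal U\le N}\Big(\sum_{Q\in\W\setminus\mathcal U}\kappa_Q^2\Big)^{1/2}.
\end{equation}
Thus $\sigma_N$ is the weighted norm of $\by$ outside the best $N$ Whitney cubes. It involves no mesh and no derivative of $\by$.

\begin{lemma}\label{lowmesh}
For all $\T\in\mathbb T$ and $\bv\in\V_\T^2$ we have $\sigma_{C_W\#\T}\le C_H\|\by-\bv\|_a$.
\end{lemma}

\begin{proof}
By \eqref{labels} and \eqref{few}, $\bv$ vanishes outside $C_W\#\T$ Whitney cubes. Apply \eqref{H} to $\by-\bv$.
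\end{proof}

The same quantity limits every deterministic algorithm that learns the domain from a gauge. Assume \eqref{H} and \eqref{C}. Let $\mathscr C$ be the class of nonempty open sets with closure in $D$ that satisfy \eqref{H} with the constant $C_*(1+C_H)$ and \eqref{C} with the constant $c_0/C_*$. The number $C_*=C_*(d,\alpha)\ge1$ is fixed in the next proof. For a finite set $Y\subset\R^d$, let $\mathscr C(Y)$ consist of those $\Omega'\in\mathscr C$ that have a gauge equal to $\frac12\sd_\Omega$ on $Y$. Clearly $\Omega\in\mathscr C(Y)$. The \emph{radius of information} at $\Omega$ is
\begin{equation}\label{radius}
R_N=\inf_{\#Y\le N}\ \inf_{\mathbf z\in H^s(\R^d)^2}\ \sup_{\Omega'\in\mathscr C(Y)}\|\by_{\Omega'}-\mathbf z\|_a .
\end{equation}

To interpret it, consider a deterministic algorithm that knows all data except the domain. It may evaluate a gauge at adaptively chosen points, compute without limit, and return any pair $\mathbf z$. Run it on $\Omega$ with the gauge $\frac12\sd_\Omega$, and let $Y$ be the set of points it uses. It returns the same $\mathbf z$ for a suitable gauge of every $\Omega'\in\mathscr C(Y)$. If $\#Y\le N$, it therefore cannot guarantee an error below $R_N$, even when it is told that the domain lies in $\mathscr C$.

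\begin{theorem}[Information bound]\label{Information}
Assume \eqref{H} and \eqref{C}. Then $\sigma_{C_WN}\lesssim R_N$ for all $N\ge1$. For the gauge $\frac12\sd_\Omega$ we also have $R_{2\#\T}\lesssim\E_\T$ for all $\T\in\mathbb T$.
\end{theorem}

\begin{proof}
For the second claim, let $Y$ be the barycenters of the elements of $\T$ and their ancestors, take $\mathbf z=\by_\T$, and apply \eqref{rel} on each $\Omega'\in\mathscr C(Y)$. For the first claim, fix $Y$ with $\#Y\le N$.

\step1 By \eqref{few}, at most $C_WN$ Whitney cubes meet one of the closed balls $\overline B(x,\delta(x)/2)$, $x\in Y\cap\Omega$. Among the other cubes choose a finite family $\mathcal U$ with $\sum_{Q\in\mathcal U}\kappa_Q^2\ge\frac12\sigma_{C_WN}^2$. Each $Q\in\mathcal U$ has a closed dyadic child $Q^-$ with $\|\delta^{-s}\by\|_{L^2(Q^-)}^2\ge2^{-d}\kappa_Q^2$. Put
\[
\Omega'=\Omega\setminus\bigcup_{Q\in\mathcal U}Q^-,\qquad\delta'=\dist(\cdot,\R^d\setminus\Omega').
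\]
We have removed a compact subset of $\Omega$, so $\sd_{\Omega'}=\sd_\Omega$ outside $\Omega$. On $Y\cap\Omega$ we have $\delta/2\le\delta'\le\delta$, and hence $\delta'/2\le\delta/2\le\delta'$. So $\frac12\sd_\Omega|_Y$ extends to a gauge of $\Omega'$.

\step2 We verify \eqref{H} for $\Omega'$. Let $x\in\Omega'$ with $\delta'(x)<\delta(x)/2$. A point $z\notin\Omega'$ nearest to $x$ lies in some $Q^-$, and $5h_Q\ge\delta(z)>\delta'(x)$. Hence $|Q^-\cap B(z,\delta'(x))|\ge c(d)\delta'(x)^d$. It follows that for all $x\in\Omega'$,
\[
\delta'(x)^{-\alpha}\le2^\alpha\delta(x)^{-\alpha}+C(d,\alpha)\int_{\R^d\setminus\Omega'}\frac{dz}{|x-z|^{d+\alpha}} .
\]
Now use \eqref{H} for $\Omega$ and \eqref{killing} for $\Omega'$.

\step3 We verify \eqref{C} for $\Omega'$. Call a child of a Whitney cube retained if it is not one of the $Q^-$. Its interior lies in $\Omega'$. Let $x\in\Omega'$ and $r\le\diam D$.

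If $r\le4\delta(x)$, then $x$ lies in a retained child of diameter at least $r/40$. Moving from $x$ toward its center, we find $z\in B(x,r)$ with $\delta'(z)\ge r/(80\sqrt d)$.

If $r>4\delta(x)$, choose $z'\in B(x,r/4)$ with $\delta(z')\ge c_0r/4$. A Whitney cube $Q\ni z'$ has $c_0r/20\le h_Q\le r/2$, so $Q\subset B(x,r)$. The center $z$ of a retained child of $Q$ satisfies $\delta'(z)\ge c_0r/(80\sqrt d)$.

Steps 2 and 3 fix $C_*$ and show that $\Omega'\in\mathscr C(Y)$.

\step4 The pair $\by_{\Omega'}$ belongs to $\Hs(\Omega)^2$ and vanishes on each $Q^-$. By \eqref{H},
\[
C_H^2\|\by-\by_{\Omega'}\|_a^2\ge\sum_{Q\in\mathcal U}\|\delta^{-s}\by\|_{L^2(Q^-)}^2\ge2^{-d-1}\sigma_{C_WN}^2 .
\]
Any $\mathbf z$ has distance at least $\frac12\|\by-\by_{\Omega'}\|_a$ from $\by$ or from $\by_{\Omega'}$.
\end{proof}

\begin{remark}
The lower bound persists, with other constants, if distances are known to any fixed positive relative accuracy. It does not apply to an algorithm that is given the domain exactly. On a known polygon with an analytic right-hand side, anisotropic $hp$ elements solve the state equation with exponential convergence \cite{FMMS}. Example \ref{bits} gives a lower bound that does not restrict the access to the domain.
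\end{remark}

\section{AFEM and convergence analysis}

\subsection{AFEM}

Fix $0<\theta\le1$. For $\ell=0,1,2,\dots$ perform the following steps.

\medskip
\noindent\textbf{SOLVE.} Evaluate the gauge at the barycenters of the new simplices and compute $\by_\ell=\by_{\T_\ell}$.

\noindent\textbf{ESTIMATE.} Compute the element contributions to $\E_\ell=\E_{\T_\ell}$.

\noindent\textbf{MARK.} Choose $\mathcal M_\ell\subset\T_\ell$ of minimal cardinality with $\E_{\T_\ell}(\by_\ell,\mathcal M_\ell)^2\ge\theta\E_\ell^2$.

\noindent\textbf{REFINE.} Let $\T_{\ell+1}$ be the coarsest conforming refinement of $\T_\ell$ in which all marked elements are bisected.
\medskip

Put $N_\ell=\#\T_\ell$, counting all elements of the cube. Up to step $\ell$ the method has used at most $2N_\ell$ values of the gauge. Since $\sum_{k\le\ell}\#\mathcal M_k\le2N_\ell$, property (B3) gives $N_{\ell+1}\lesssim N_\ell$.

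\subsection{Convergence analysis}

In this subsection we assume only \eqref{H} and $f,y_d\in L^2(D)$. Discrete reliability is \eqref{drel}, and we verify the other three properties of \cite{CFPP}.

\begin{lemma}[Stability and reduction]\label{axioms}
Let $\hT$ refine $\T$, and let $\bv,\bw\in\V_\T^2$ and $\mathcal U\subset\T$. Then
\begin{align}
|\E_\T(\bv,\mathcal U)-\E_\T(\bw,\mathcal U)|&\lesssim\|\bv-\bw\|_a,\label{A1}\\
\E_\hT(\bv)^2&\le\E_\T(\bv)^2-(1-2^{-2\mu/d})\,\E_\T(\bv,\T\setminus\hT)^2.\label{A2}
\end{align}
Moreover, there is $C_1\ge1$, independent of $f,y_d$ and the meshes, such that
\begin{equation}\label{mono}
\E_\hT\le C_1\E_\T,\qquad\E_\T\le\E_\hT+C_1\E_\T(\by_\T,\mathcal P(\T,\hT)).
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{A1} follows from Lemma \ref{fmp} and the Lipschitz continuity of $\Phi$. On a bisected element the weight $\widetilde h^s$ drops at least by the factor $2^{-\mu/d}$, and descendants of outer elements are outer. This gives \eqref{A2}.

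The first inequality in \eqref{mono} follows from \eqref{A1} on $\hT$, \eqref{A2} and \eqref{drel}. For the second, start from
\[
\E_\T\le\E_\hT(\by_\T,\T\cap\hT)+\E_\T(\by_\T,\T\setminus\hT)
\]
and use \eqref{A1} and \eqref{drel}.
\end{proof}

\begin{lemma}[Quasi-orthogonality]\label{qo}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\ell\le L$,
\[
\sum_{k=\ell}^L\|\by_{k+1}-\by_k\|_a^2\le\varepsilon\sum_{k=\ell}^L\E_k^2+C_\varepsilon\E_\ell^2 .
\]
\end{lemma}

\begin{proof}
Let $P_k$ be the $a$-orthogonal projection of $\Hs(D)$ onto $\V_{\T_k}$, and let $\Delta_k=P_{k+1}-P_k$. For $\bw\in\V_{\T_{k+1}}^2$, equation \eqref{system} gives
\[
\langle\mathcal R(\by_k),\bw\rangle=\langle\mathcal R(\by_k),\Delta_k\bw\rangle=a(\Delta_k\by,\bw)+(\bF(\by_k)-\bF(\by),\Delta_k\bw).
\]
Put $\epsilon_k=\sup\{\|\Delta_kw\|:\|w\|_a\le1\}$. Lemma \ref{stab} and \eqref{rel} yield
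\[
\|\by_{k+1}-\by_k\|_a\lesssim\|\Delta_k\by\|_a+\epsilon_k\E_k,\qquad
\sum_{k\ge\ell}\|\Delta_k\by\|_a^2\le\|\by-\by_\ell\|_a^2\lesssim\E_\ell^2 .
\]
Let $\psi_i$ be $a$-orthonormal eigenfunctions of $A$ on $D$, with eigenvalues $\lambda_i\uparrow\infty$. Then $\|v\|^2=\sum_i\lambda_i^{-1}a(v,\psi_i)^2$. Hence, for every $n$,
\[
\epsilon_k^2\le\lambda_{n+1}^{-1}+\lambda_1^{-1}\sum_{i\le n}\|\Delta_k\psi_i\|_a^2 .
\]
Since $\sum_k\|\Delta_k\psi_i\|_a^2\le1$ and $\E_k\le C_1\E_\ell$ for $k\ge\ell$,
\[
\sum_{k=\ell}^L\epsilon_k^2\E_k^2\le\lambda_{n+1}^{-1}\sum_{k=\ell}^L\E_k^2+n\lambda_1^{-1}C_1^2\E_\ell^2 .
\]
It remains to choose $n$ large.
\end{proof}

Put $\theta_*=(2C_1)^{-2}$ and $\E^*(n)=\min\{\E_\T:\T\in\mathbb T,\ \#\T-\#\T_0<n\}$ for $n\ge1$.

\begin{theorem}[Linear convergence and optimal decay of the estimator]\label{Convergence}
Assume \eqref{H}. For $0<\theta\le1$ there is $\rho\in(0,1)$ such that $\E_{\ell+n}\lesssim\rho^n\E_\ell$ for all $\ell,n\ge0$. If $\theta\le\theta_*$, then for every $t>0$ and every $\ell$,
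\begin{equation}\label{opt}
\E_\ell\lesssim N_\ell^{-t}\max_{1\le n\le N_\ell}n^t\E^*(n).
\end{equation}
The constants do not depend on $f,y_d,\beta$, and they depend on $\Omega$ only through $C_H$.
\end{theorem}

\begin{proof}
\step1 By \eqref{A1}, \eqref{A2} and the marking, $\E_{k+1}^2\le\rho_1\E_k^2+C\|\by_{k+1}-\by_k\|_a^2$ with $\rho_1<1$. Sum over $\ell\le k\le L$ and apply Lemma \ref{qo} with $\varepsilon$ small. This gives $\sum_{k\ge\ell}\E_k^2\le C'\E_\ell^2$. So these tails contract by the factor $1-1/C'$ in each step, which proves linear convergence.

\step2 Let $\theta\le\theta_*$ and suppose that $\E_{\T'}\le\E_k/(2C_1)$ for some $\T'\in\mathbb T$. Let $\hT$ be the common refinement of $\T_k$ and $\T'$ from (B2). By \eqref{mono}, $\E_\hT\le\E_k/2$, and so $\mathcal P(\T_k,\hT)$ satisfies the marking criterion. Hence $\#\mathcal M_k\lesssim\#\T'-\#\T_0$.

\step3 Let $S$ be the maximum in \eqref{opt}, and assume $\E_\ell>0$. If $\E_k<2C_1\E^*(N_\ell)$ for some $k\le\ell$, then \eqref{opt} follows from \eqref{mono}. Otherwise, for each $k\le\ell$ let $n_k\le N_\ell$ be minimal with $\E^*(n_k)\le\E_k/(2C_1)$. We have $n_k\ge2$, because $\E_k\le C_1\E^*(1)$. Minimality gives $\E_k\lesssim S(n_k-1)^{-t}$. By Step 2, $1+\#\mathcal M_k\lesssim(S/\E_k)^{1/t}$. Finally, (B3) and Step 1 give
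\[
N_\ell\lesssim\sum_{k\le\ell}(S/\E_k)^{1/t}\lesssim(S/\E_\ell)^{1/t}.\qedhere
\]
\end{proof}

\subsection{The rate of convergence}

We now bound $\E^*$ by the sequence $(\sigma_n)$ that appeared in the lower bounds. Assume \eqref{H} and \eqref{C}, let $f,y_d$ be Lipschitz on $\overline D$, and let
\[
0<t<t_0:=\frac{\min\{1+s,\,2-s\}}d .
\]
Choose $\nu$ as in Lemma \ref{interior} with $\nu>s+td$, and then choose $q\in(0,2)$ with
\begin{equation}\label{q}
t+\frac12<\frac1q<\frac{\nu-s}d+\frac12 .
\end{equation}

Call $K\in\mathcal K$ \emph{deep} if $\delta(x_K)\ge\Lambda_1h_K$. We take $\Lambda_1$ so large that, in every mesh containing a deep $K$, the patch of $K$ lies in $B(x_K,\delta(x_K)/2)$ and has only free nodes. This is possible by shape regularity and \eqref{labels}. For deep $K$ let $Q(K)$ be a Whitney cube containing $x_K$.

Call $K$ \emph{shallow} if it is neither deep nor outer. Then $\delta\lesssim h_K$ on its patch. By \eqref{labels} and \eqref{C} there is a point $z_K$ with
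\[
|z_K-x_K|\lesssim h_K,\qquad\delta(z_K)\simeq h_K .
\]
For shallow $K$ let $Q(K)$ be a Whitney cube containing $z_K$.

Put $m_Q=h_Q^{d/2-s}M(x_Q,h_Q)$ and define, independently of any mesh,
\begin{equation}\label{cK}
c_K=\begin{cases}
(h_K/h_{Q(K)})^{\nu-s+d/2}\,m_{Q(K)},&K\text{ deep},\\[2pt]
m_{Q(K)}+\Big(\sum_{Q\cap K\ne\emptyset}(h_Q/h_K)^{2\mu}m_Q^2\Big)^{1/2},&K\text{ shallow},\\[2pt]
0,&K\text{ outer}.
\end{cases}
\end{equation}

\begin{lemma}[A priori bound for the estimator]\label{apriori}
For every $\T\in\mathbb T$ we have $\E_\T^2\lesssim\sum_{K\in\T}c_K^2$.
\end{lemma}

\begin{proof}
Let $\bv\in\V_\T^2$ agree with $\by$ at the free nodes, and put $\be=\by-\bv$. Set
\[
b_K=(h_K/\delta(x_K))^\nu M(x_K,\delta(x_K))\quad(K\text{ deep}),\qquad b_K=M(x_K,h_K)\quad(K\text{ shallow}).
\]
In both cases $h_K^{d/2-s}b_K\lesssim c_K$.

\step1 We show that
\begin{equation}\label{ebound}
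\|\widetilde h^{-s}\be\|_{L^2(K)}\lesssim c_K .
\end{equation}
On outer elements $\be=0$. If $K$ is deep, $\bv$ is the nodal interpolant of $\by$ on the patch, and Lemma \ref{interior} gives
\begin{equation}\label{deep}
|\be|+h_K|\nabla\be|\lesssim b_K\ \text{ on the patch of }K,\qquad h_K^\nu[\nabla\be]_{\nu-1,K}\lesssim b_K .
\end{equation}
This implies \eqref{ebound}.

If $K$ is shallow, every free node $z$ of its patch has $\delta(z)\simeq h_K$ by \eqref{labels}. So $|\by(z)|\lesssim b_K$, and
\begin{equation}\label{shallow}
|\bv|+h_K|\nabla\bv|\lesssim b_K\ \text{ on the patch of }K .
\end{equation}
On a Whitney cube $Q$ we have $|\by|\lesssim h_Q^{s-d/2}m_Q$. On $K$, the function $\omega$ is the minimum of the distances to $d+1$ hyperplanes, so $\int_{K\cap Q}\omega^{-2(s-\mu)}\lesssim h_Q^{d-2s+2\mu}$. Therefore
\[
\|\widetilde h^{-s}\by\|_{L^2(K\cap Q)}^2\lesssim(h_Q/h_K)^{2\mu}m_Q^2 .
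\]
Summing over $Q$ and using \eqref{shallow} proves \eqref{ebound}.

\step2 Fix $x$ in the interior of a non-outer $K\in\T$. Let $\psi\in L^1(\R^d)$ be Lipschitz on $B(x,c_1h_K)$ with $|\psi|+h_K|\nabla\psi|\lesssim b_K$ there, and let $h_K^\nu[\nabla\psi]_{\nu-1,K}\lesssim b_K$. We claim that
\begin{equation}\label{near}
\Big|A\psi(x)+C_{d,\alpha}\!\!\int_{|z-x|>c_1h_K}\!\frac{\psi(z)\,dz}{|x-z|^{d+\alpha}}\Big|\lesssim\frac{b_K}{h_K^\alpha}L(x),\qquad
L(x):=1+\int_{\min\{1,\omega(x)/h_K\}}^1\varrho^{-\alpha}d\varrho .
\end{equation}
To see this, split the integral defining $A\psi(x)$ into three parts. On the ball of radius $\min\{\omega(x),c_1h_K\}$, the linear Taylor term cancels and the remainder contributes $O(b_Kh_K^{-\alpha})$, since $\nu>\alpha$. On the rest of $B(x,c_1h_K)$, the Lipschitz bound produces the integral in $L$. Outside this ball, the term with $\psi(x)$ contributes $O(b_Kh_K^{-\alpha})$.

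For $\alpha\le1$, $L$ grows at most logarithmically at $\partial K$. For $\alpha>1$ we have $\widetilde h^sL\lesssim h_K^s(\omega/h_K)^{1/2-s}$, and $1-2s>-1$. In all cases
\begin{equation}\label{Lbound}
\|\widetilde h^sL\|_{L^2(K)}\lesssim h_K^{s+d/2}.
\end{equation}

\step3 Put $G(x)=\int_D|\be(z)|\,(h(x)+|x-z|)^{-d-\alpha}dz$. We show that in the interior of each non-outer $K$,
\begin{equation}\label{point}
|\bF(\bv)-A\bv|\lesssim b_Kh_K^{-\alpha}L+G .
\end{equation}
If $K$ is deep, then $\bF(\bv)-A\bv=\bF(\bv)-\bF(\by)+A\be$ on $K$. The claim follows from \eqref{deep} and \eqref{near}.

If $K$ is shallow, the equation need not hold at $x\in K$, and we use it at $z_K$ instead. By \eqref{shallow}, \eqref{near} and $\bv=\by-\be$,
\[
A\bv(x)=-C_{d,\alpha}\int_{|z-x|>c_1h_K}\frac{\by(z)\,dz}{|x-z|^{d+\alpha}}+O\big(b_Kh_K^{-\alpha}L(x)+G(x)\big).
\]
Lemma \ref{interior} at $z_K$ and the argument of Step 2, now without the middle region, give
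\[
\bF(\by)(z_K)=A\by(z_K)=-C_{d,\alpha}\int_{|z-z_K|>\delta(z_K)/2}\frac{\by(z)\,dz}{|z_K-z|^{d+\alpha}}+O(b_Kh_K^{-\alpha}).
\]
Both truncated kernels are $O(h_K^{-d-\alpha})$, and $|x-z_K|\lesssim h_K$. By the mean value theorem for large $|z-x_K|$, their difference is
\[
O\big(h_K(h_K+|z-x_K|)^{-d-1-\alpha}\big)\qquad\text{for all }z.
\]
So the two integrals differ by $O(h_K^{-\alpha}M(x_K,h_K))=O(b_Kh_K^{-\alpha})$. Finally, since $b_K\ge h_K^{1+\alpha}$,
\[
|\bF(\bv)(x)-\bF(\by)(z_K)|\lesssim h_K+|\bv(x)|+|\by(z_K)|\lesssim b_Kh_K^{-\alpha}.
\]
This proves \eqref{point}.

\step4 By \eqref{hlip}, the kernel $h(x)^sh(z)^s(h(x)+|x-z|)^{-d-\alpha}$ is bounded by a multiple of
\[
\min\Big\{\frac{h(x)^s}{(h(x)+|x-z|)^{d+s}},\ \frac{h(z)^s}{(h(z)+|x-z|)^{d+s}}\Big\}.
\]
Its integrals in $z$ and in $x$ are therefore bounded. Since $\widetilde h^s\lesssim h^s$, Schur's test gives
\[
\|\widetilde h^sG\|_{L^2(D)}\lesssim\|h^{-s}\be\|_{L^2(D)}\lesssim\|\widetilde h^{-s}\be\|_{L^2(D)}.
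\]
With \eqref{ebound}, \eqref{Lbound} and \eqref{point} we obtain $\E_\T(\bv)^2\lesssim\sum_{K\in\T}c_K^2$.

\step5 For $\bw\in\V_\T^2$, Lemma \ref{fmp} yields
\[
\langle\mathcal R(\bv),\bw\rangle=(\bF(\bv)-\bF(\by),\bw)+\int_D\be\cdot A\bw\lesssim\|\widetilde h^{-s}\be\|_{L^2(D)}\|\bw\|_a .
\]
By Lemma \ref{stab} and \eqref{ebound}, $\|\by_\T-\bv\|_a^2\lesssim\sum_{K\in\T}c_K^2$. Estimate \eqref{A1} completes the proof.
\end{proof}

\begin{lemma}[Summability]\label{sum}
Let $\kappa=\kappa'+\kappa''$ be a splitting of $(\kappa_Q)_{Q\in\W}$ into nonnegative sequences. Then $c_K\le c_K'+c_K''$ for all $K\in\mathcal K$, where
\[
\|c'\|_{\ell^q(\mathcal K)}\lesssim1+\|\kappa'\|_{\ell^q(\W)},\qquad\|c''\|_{\ell^2(\mathcal K)}\lesssim\|\kappa''\|_{\ell^2(\W)}.
\]
\end{lemma}

\begin{proof}
Let $\pi\in\{q,2\}$, and put $e_1=1+s+\frac d2$ and $e_2=s+\frac d2$. By \eqref{q} and $\nu<1+\alpha$,
\[
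e_1\pi>(\nu-s+d/2)\pi>d .
\]

\step1 For $P,Q\in\W$ let $r_{PQ}=h_P+h_Q+\dist(P,Q)$. Since $\delta$ is $1$-Lipschitz,
\[
r_{PQ}\simeq h_P+|x-z|\simeq h_Q+|x-z|\qquad(x\in P,\ z\in Q).
\]
Moreover $\int_Q|\by|\lesssim h_Q^{e_2}\kappa_Q$. Hence
\begin{equation}\label{mP}
m_P\lesssim h_P^{e_1}+\sum_QB_{PQ}\kappa_Q,\qquad B_{PQ}=\Big(\frac{h_P}{r_{PQ}}\Big)^{e_1}\Big(\frac{h_Q}{r_{PQ}}\Big)^{e_2}.
\end{equation}
The sequence $(h_P^{e_1})$ has bounded $\ell^q$ norm, because $\sum_Ph_P^d\lesssim|D|$.

\step2 We show that $B$ is bounded on $\ell^\pi(\W)$. The cubes have disjoint interiors, so for each $\epsilon>0$,
\begin{equation}\label{basic}
\sum_P\Big(\frac{h_P}{r_{PQ}}\Big)^d\Big(\frac{h_Q}{r_{PQ}}\Big)^\epsilon\le C_\epsilon\int_{\R^d}\frac{h_Q^\epsilon\,dx}{(h_Q+|x-x_Q|)^{d+\epsilon}}\le C_\epsilon' .
\end{equation}
If $\pi\le1$, this gives $\sum_PB_{PQ}^\pi\lesssim1$, which suffices. If $1<\pi\le2$, let $\pi'$ be the conjugate exponent and write $B_{PQ}=B'_{PQ}B''_{PQ}$ with
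\[
B'_{PQ}=\Big(\frac{h_P}{r_{PQ}}\Big)^{d/\pi}\Big(\frac{h_Q}{r_{PQ}}\Big)^{e_2-d/\pi'},\qquad
B''_{PQ}=\Big(\frac{h_P}{r_{PQ}}\Big)^{e_1-d/\pi}\Big(\frac{h_Q}{r_{PQ}}\Big)^{d/\pi'}.
\]
All exponents are positive. By \eqref{basic}, $\sum_P(B'_{PQ})^\pi\lesssim1$ and $\sum_Q(B''_{PQ})^{\pi'}\lesssim1$. H\"older's inequality gives the claim.

\step3 The map $m\mapsto c$ in \eqref{cK} is monotone, positively homogeneous and subadditive on nonnegative sequences. We show that it is bounded from $\ell^\pi(\W)$ to $\ell^\pi(\mathcal K)$. Fix $Q\in\W$.

A deep $K$ with $Q(K)=Q$ has $h_K\lesssim h_Q$, and its generation contains $O((h_Q/h_K)^d)$ such simplices. Since $(\nu-s+d/2)\pi>d$, their contributions to $\sum_Kc_K^\pi$ form a geometric series with sum $O(m_Q^\pi)$.

There are only $O(1)$ shallow $K$ with $Q(K)=Q$. A shallow $K$ that meets $Q$ has $h_Q\lesssim h_K$, and each generation contains $O(1)$ of them. As $\pi\le2$,
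\[
\sum_{K\text{ shallow}}\Big(\sum_{Q\cap K\ne\emptyset}\Big(\frac{h_Q}{h_K}\Big)^{2\mu}m_Q^2\Big)^{\pi/2}
\le\sum_Qm_Q^\pi\sum_{\substack{K\text{ shallow}\\ K\cap Q\ne\emptyset}}\Big(\frac{h_Q}{h_K}\Big)^{\mu\pi}\lesssim\sum_Qm_Q^\pi .
\]

By \eqref{mP} we may take for $c'$ and $c''$ suitable multiples of the images of $(h_P^{e_1})+B\kappa'$ and $B\kappa''$.
\end{proof}

Put $\Sigma(N)=1+\max_{1\le n\le N}n^t\sigma_n$.

\begin{lemma}[Construction of good meshes]\label{direct}
For each $N\ge1$ there is $\T\in\mathbb T$ with $\#\T\lesssim N$ and $\E_\T\lesssim N^{-t}\Sigma(N)$. Consequently $\E^*(n)\lesssim n^{-t}\Sigma(n)$ for all $n\ge1$.
\end{lemma}

\begin{proof}
Let $\varepsilon=N^{-t-1/2}\Sigma(N)$. Let $\kappa'$ consist of the $N$ largest entries of $\kappa$, and put $\kappa''=\kappa-\kappa'$. Then $\|\kappa''\|_{\ell^2}^2=\sigma_N^2\le N\varepsilon^2$.

We have $\sigma_0\lesssim1$ by \eqref{H} and Lemma \ref{stab}. So for $n\le N$, the $n$th largest entry of $\kappa$ is at most
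\[
(2/n)^{1/2}\sigma_{\lfloor n/2\rfloor}\lesssim n^{-t-1/2}\Sigma(N).
\]
Since $q(t+\frac12)<1$, it follows that $1+\|\kappa'\|_{\ell^q}^q\lesssim N\varepsilon^q$. By Lemma \ref{sum},
\[
\#\{K\in\mathcal K:c_K>2\varepsilon\}\le\varepsilon^{-q}\|c'\|_{\ell^q}^q+\varepsilon^{-2}\|c''\|_{\ell^2}^2\lesssim N .
\]

Starting from $\T_0$, mark and refine the elements with $c_K>2\varepsilon$ until none is left. No simplex is marked twice. Hence the process stops, and $\#\T\lesssim N$ by (B3). Lemma \ref{apriori} gives $\E_\T^2\lesssim N\varepsilon^2$, which is the first claim. The second follows by taking $N$ to be a small multiple of $n$, and from $\E_{\T_0}\lesssim1$ when $n$ is bounded.
\end{proof}

We can now state the main result. Recall $\sigma_N$ from \eqref{sigma} and $R_N$ from \eqref{radius}.

\begin{theorem}[Optimality among all deterministic algorithms that use a gauge]\label{Main}
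Let $d\ge2$ and $0<\alpha<2$. Let $\Omega$ satisfy \eqref{H} and \eqref{C}, let $f,y_d$ be Lipschitz on $\overline D$, and let $0<\theta\le\theta_*$ and $0<t<t_0$. Then, for every gauge and every $\ell$,
\begin{equation}\label{chain}
\sigma_{C_WN_\ell}\lesssim\|\by-\by_\ell\|_a\lesssim\E_\ell
\lesssim N_\ell^{-t}\Big(1+\max_{1\le n\le N_\ell}n^t\sigma_n\Big)
\lesssim N_\ell^{-t}\Big(1+\max_{1\le n\le N_\ell}n^tR_n\Big).
\end{equation}
The constants depend on $\Omega$ only through $C_H$ and $c_0$. Moreover, the following statements are equivalent:
\[
\begin{aligned}
&\textup{(a)}\ \ \sup_\ell N_\ell^t\,\E_\ell<\infty,&\qquad&\textup{(b)}\ \ \sup_\ell N_\ell^t\,\|\by-\by_\ell\|_a<\infty,\\
&\textup{(c)}\ \ \sup_NN^t\sigma_N<\infty,&&\textup{(d)}\ \ \sup_NN^tR_N<\infty .
\end{aligned}
\]
\end{theorem}

\begin{proof}
The first inequality in \eqref{chain} is Lemma \ref{lowmesh}, and the second is \eqref{rel}. The third follows from \eqref{opt} and Lemma \ref{direct}. For the fourth, Theorem \ref{Information} gives $\sigma_n\lesssim R_{\lfloor n/C_W\rfloor}$ if $n\ge C_W$, and $\sigma_n\le\sigma_0\lesssim1$ for all $n$.

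By \eqref{chain}, (d) implies (a), and (a) implies (b).

Assume (b). If $\E_\ell=0$ for some $\ell$, then $\sigma_N=0$ for large $N$. Otherwise $N_\ell\to\infty$ with $N_{\ell+1}\lesssim N_\ell$, and $\sigma_{C_WN_\ell}=O(N_\ell^{-t})$. Since $\sigma_N$ is nonincreasing, (c) follows in both cases.

Assume (c). Apply Lemma \ref{direct} with the gauge $\frac12\sd_\Omega$, and then the second part of Theorem \ref{Information}. This gives $R_{CN}=O(N^{-t})$ for some integer $C$. The sequence $R_N$ is nonincreasing, and it is finite by Lemma \ref{stab}. So (d) holds.
\end{proof}

\begin{remark}
The proofs use only Lemma \ref{stab}, the Lipschitz continuity of $\bF$ and the boundedness of $\Phi$. They apply without change to the single equation $Ay=f$.
\end{remark}

\section{Explicit rates and examples}

In this section the data are Lipschitz, $\theta\le\theta_*$, and constants may depend on $\Omega$ and on all data. Let $\tau_\Omega\in\Hs(\Omega)$ solve $A\tau_\Omega=1$ in $\Omega$. For a ball, $\tau_{B(x_0,r)}(x)=c\,(r^2-|x-x_0|^2)_+^s$ \cite{Get}. By the comparison principle, $\tau_\Omega$ is nonnegative and increases with $\Omega$, so it is bounded. Since $f+u$ is bounded, comparison gives $|y|\lesssim\tau_\Omega$, and then $|p|\lesssim\tau_\Omega$.

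For lower bounds we use the sign condition
\begin{equation}\label{sign}
\inf_D(f+u_a)>0\qquad\text{or}\qquad\sup_D(f+u_b)<0 ,
\end{equation}
which implies $|y|\gtrsim\tau_\Omega$. It holds for the data of the second experiment in \cite{WWZ}.

\begin{theorem}[Lipschitz domains]\label{Lip}
Let $\Omega$ be a bounded Lipschitz domain, let $f,y_d$ be Lipschitz on $\overline D$, and let $0<\theta\le\theta_*$. Then
\[
\|\by-\by_\ell\|_a+\|u-u_{\T_\ell}\|+\|\lambda-\lambda_{\T_\ell}\|\lesssim\E_\ell\lesssim N_\ell^{-\frac1{2(d-1)}} .
\]
If in addition \eqref{sign} holds and a nonempty open part of $\partial\Omega$ is of class $C^2$, then
\[
\|\by-\by_\ell\|_a\simeq\E_\ell\simeq R_{N_\ell}\simeq N_\ell^{-\frac1{2(d-1)}} .
\]
In that case the estimator is efficient along the adaptive sequence, for every $0<\alpha<2$.
\end{theorem}

\begin{proof}
\step1 We use a domain variation, in the spirit of \cite{SS,BN2}. There are a smooth compactly supported vector field $V$ and $c>0$ such that $\Psi_r=\mathrm{id}+rV$ maps $\Omega$ into $\{\delta\ge cr\}$ for all small $r>0$; see \cite[Section 2]{EG}. The map $\Psi_r$ changes distances and volumes by factors $1+O(r)$.

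Put $\tau=\tau_\Omega$ and $\tau_r=\tau\circ\Psi_r^{-1}\in\Hs(\Omega)$. A change of variables gives
\[
\|\tau_r\|_a^2\le(1+Cr)\|\tau\|_a^2,\qquad a(\tau,\tau_r)=\int\tau_r\ge(1-Cr)\int\tau=(1-Cr)\|\tau\|_a^2 .
\]
Thus $\|\tau-\tau_r\|_a^2\lesssim r$. Since $\tau_r=0$ where $\delta<cr$, inequality \eqref{H} yields
\[
\int_{\{0<\delta<cr\}}\delta^{-\alpha}|\by|^2\lesssim\int_{\{0<\delta<cr\}}\delta^{-\alpha}\tau^2\lesssim r .
\]
Only $O(r^{1-d})$ Whitney cubes meet $\{\delta\ge cr\}$. Hence $\sigma_N^2\lesssim N^{-1/(d-1)}$. As $\frac1{2(d-1)}\le\frac1d<t_0$, Theorems \ref{Reliability} and \ref{Main} give all the upper bounds.

\step2 Near a compact piece of the $C^2$ part, compare $\tau_\Omega$ with the solutions on interior tangent balls of a fixed radius. With \eqref{sign} this gives $|y|\gtrsim\delta^s$ there. So for small $r$ there is a subset of $\{r\le\delta\le2r\}$ of measure $\gtrsim r$ on which $\delta^{-s}|y|\gtrsim1$.

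Any $N$ Whitney cubes cover at most $CNr^d$ of this set. Taking $r=c'N^{-1/(d-1)}$ with $c'$ small, we obtain $\sigma_N^2\gtrsim N^{-1/(d-1)}$. Lemma \ref{lowmesh} and Theorem \ref{Information} give the lower bounds.
\end{proof}

\begin{remark}
On a Lipschitz polytope one may take $D=\Omega$ and solve on the full space $\mathbb S_\T$, which is the method of \cite{WWZ}. Theorems \ref{Reliability} and \ref{Convergence} then hold with $I_\T=J_\T$. Lemma \ref{apriori} holds with the same function $\bv$, because its Step 5 applies to all $\bw\in\mathbb S_\T^2$. So for Lipschitz data and small $\theta$, that method also satisfies $\E_\ell\lesssim N_\ell^{-1/(2(d-1))}$. For $d=2$ this is the rate observed in \cite{WWZ}.
\end{remark}

\begin{example}[A lower bound with exact knowledge of the domain]\label{bits}
Assume \eqref{sign} and $[0,1]^d\subset D$. We exhibit a uniformly Lipschitz family of domains on which any method with at most $2^N$ possible outputs has worst-case error $\gtrsim N^{-1/(2(d-1))}$.

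Let $1/r$ be a large multiple of $4$. Divide $[\frac14,\frac34]^{d-1}\times\{0\}$ into $n\simeq r^{1-d}$ cubes of side $r$. Let $P_i\subset[0,1]^d$ be the closed right pyramid of height $r$ over the $i$th one. For $I\subset\{1,\dots,n\}$ put $\Omega_I=(0,1)^d\setminus\bigcup_{i\in I}P_i$, and let $y_I$ be the optimal state on $\Omega_I$.

Comparison with balls of radius $\frac14$ in $\{x_d>r\}$ gives $\tau_{\Omega_I}\gtrsim r^s$ on $[\frac14,\frac34]^{d-1}\times[2r,3r]$. Let $2B_i$ be the open ball inscribed in $P_i$. For $i\notin I$, the function $\tau_{\Omega_I}$ dominates its Poisson integral on $2B_i$. The Poisson kernel of $B(0,\varrho)$ is \cite{Buc}
\[
c\Big(\frac{\varrho^2-|x|^2}{|z|^2-\varrho^2}\Big)^s|x-z|^{-d}.
\]
Hence $|y_I|\gtrsim\tau_{\Omega_I}\gtrsim r^s$ on $B_i$. For $i\in I$ we have $y_I=0$ on $B_i$. The Hardy inequality on $(0,1)^d$ now gives
\[
\|y_I-y_J\|_a^2\gtrsim r^d\,\#(I\triangle J).
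\]
For $n\ge8$ there are at least $2^{n/8}$ sets whose pairwise symmetric differences have at least $n/8$ elements \cite[Lemma 2.9]{Tsy}. Choose $n\simeq N$ with $n>8N$. Two of the corresponding domains receive the same output, so one of the two errors is $\gtrsim r^{1/2}\simeq N^{-1/(2(d-1))}$.
\end{example}

\begin{example}[Fractal boundaries]\label{Koch}
Let $\Omega$ satisfy \eqref{H} and \eqref{C}, and suppose that $|\{0<\delta<r\}|\simeq r^{d-m}$ for small $r$, where $d-1\le m<d$. Then $O(r^{-m})$ Whitney cubes meet $\{\delta\ge r\}$.

If $\alpha<d-m$, the boundedness of $\by$ gives $\int_{\{0<\delta<r\}}\delta^{-\alpha}|\by|^2\lesssim r^{d-m-\alpha}$. By Theorem \ref{Main},
\[
\E_\ell\lesssim N_\ell^{-\frac{d-m-\alpha}{2m}} .
\]

For any $\alpha$, condition \eqref{sign} and comparison on $B(x,\delta(x))$ give $|y|\gtrsim\delta^\alpha$. For a large fixed $C$, the set $\{r/C\le\delta<r\}$ has measure $\gtrsim r^{d-m}$. Arguing as in Step 2 of the proof of Theorem \ref{Lip}, we find $\sigma_N\gtrsim N^{-(d-m+\alpha)/(2m)}$. Therefore
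\[
R_N\gtrsim N^{-\frac{d-m+\alpha}{2m}} .
\]
For the Koch snowflake, $d=2$ and $m=\log4/\log3$. The last exponent is below $\frac12$ if $\alpha<2m-2\approx0.52$. For these orders, under \eqref{sign}, no deterministic algorithm that uses a gauge can guarantee the rate $N^{-1/2}$. We do not know the exact exponent in closed form. Theorem \ref{Main} shows that AFEM attains every rate that such an algorithm can guarantee.
\end{example}

\section{Conclusion}

For sparse optimal control of the integral fractional Laplacian, the standard adaptive loop needs neither a fitted nor a fine initial mesh, provided the domain supports a Hardy inequality. With interior corkscrews, Lipschitz data and a small bulk parameter, its algebraic rates below $t_0$ are determined by the weighted norms of state and adjoint state on the Whitney cubes. No deterministic algorithm that learns the domain from approximate distances can guarantee a rate in this range that the adaptive loop misses. On Lipschitz domains the error is $O(N^{-1/(2(d-1))})$. Constants uniform in $\gamma$, large bulk parameters and the arithmetic cost are not treated here.

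\end{document}
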